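# Topological Limits of Mechanism Trajectory Recovery in Densely Sampled Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

TRACE (Fan, Zhang and Cheng, 2026) models an evolving causal mechanism as a convex combination of $K$ weight matrices acting on $d$ latent variables. For $K\le d+1$, it states a mean squared error of order $T^{-2/3}$, up to a linearization term, for mixing trajectories of bounded variation. We ask what is achievable when both the matrices and the estimator are chosen optimally. We study densely sampled dynamics with Gaussian noise, a fixed per-step signal-to-noise ratio and fixed $d\ge2$.

For a Gaussian initial state we determine the best rate for every $K$, and it depends on the parity of the dimension. At $K=d+1$ it is $T^{-2/3}$ for even $d$ and $T^{-3/5}$ for odd $d$. It is $T^{-2/3}$ for smaller $K$, and the minimax error does not vanish for larger $K$. For guarantees uniform over unit initial states, $T^{-2/3}$ is attainable exactly when $K\le\rho(d)+1$, where $\rho(d)\le2\log_2d+2$ is the Radon–Hurwitz number. Above that threshold nothing beats $T^{-1/3}$, and this is sharp for $K\le d/2+2$. The lower bounds hold for every encoder. The upper bounds assume that the latent states and the matrices are known.

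## 1 Introduction

A turning vehicle or an accelerating walker changes its dynamics gradually. Fan et al. (2026) describe such a change by a path $\alpha_t$ in a simplex whose vertices are *atomic mechanisms*. They recover the path by projecting each transition onto a basis of mechanism differences, and their error bounds depend on the least singular value of that basis. They observe that recovery deteriorates as the number of active mechanisms approaches $d+1$, and they call this a geometric bottleneck.

The atoms differ in their edge weights, so the basis depends on the current state $z$. Consider linear dynamics with $K=d+1$ and $d$ odd. The basis is a square matrix $B(z)$ with $\det B(-z)=-\det B(z)$. It is therefore singular somewhere on every path from $z$ to $-z$, whatever the atoms are. Under dense sampling, a state near this singular set stays near it for many steps.

This leads to our question: **how much of the bottleneck survives the best choice of atoms and the best estimator?**

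**Our Approach.** We measure how often the basis must be nearly singular and convert that frequency into estimation error. In the example, the state is within $h$ of the singular set with probability at least of order $h$. There, a change of size $h$ lasting $hT$ steps is undetectable if $Th^5$ is small. This costs $h^3=T^{-3/5}$. For the converse, we build atoms whose baseline dynamics push the state across the singular set, and an estimator that waits until enough information has arrived.

**Contributions.** All results concern the Gaussian-noise models of Section 3, with known latents and atoms in the upper bounds.

**(1) Pointwise recovery.** We find the best low-noise rate for one transition from a Gaussian state. At $K=d+1$ the mean squared error depends on $d$ modulo 4 (Theorem 4.1).

**(2) Trajectory recovery.** Under dense sampling from a Gaussian start, we prove matching bounds for all $d,K\ge2$, with no logarithmic gaps (Theorem 4.2).

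**(3) Uniform capacity.** Under dense sampling from an arbitrary unit start, the largest $K$ compatible with the rate $T^{-2/3}$ is $\rho(d)+1$ (Theorem 4.3).

## 2 Related Work

**Causal Representation Learning.** Yao et al. (2022) and Song et al. (2023) identify latent processes across discrete regimes. TRACE adds continuous mixing. Its Theorems 4.2 and 4.3 treat the basis as one matrix of full rank, although its Section 5.2 defines the basis through expectations conditional on the past. We keep the dependence on the state and make no rank assumption.

**Time-Varying Coefficients.** In ordinary regression, the minimax rate under bounded variation is $T^{-2/3}$, and linear smoothers do not attain it (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). We therefore do not rely on the quadratic smoother of TRACE. Scalar multipliers in small-noise equations are studied by Kutoyants (1994) and Prakasa Rao (2026). Martinelli (2022) treats identifiability of time-varying parameters.

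The closest statistical work is Gaïffas (2005), who finds pointwise rates where a given design density vanishes. Our local scale $T^{-1/5}$ is his rate for a Lipschitz function at a quadratic zero. Here the unknown trajectory generates the design, and we determine when the degeneracy is unavoidable.

**Nonsingular Bilinear Maps.** Hurwitz–Radon matrices and polynomial multiplication give well-conditioned space–time codes (Tarokh et al., 1999; Liu et al., 2008). Our pointwise upper bound uses the same idea. Wang and Xu (2019) connect nonsingular bilinear maps to injectivity in phase retrieval. We prove no new topology. Our contribution is to derive minimax rates from it.

## 3 Problem Formulation

### 3.1 Generative Model

Fix $d\ge2$ and $m=K-1\ge1$. Mixing coefficients lie in
$$\Delta=\Big\{a\in\mathbb R^m: a_k\ge0,\ \textstyle\sum_k a_k\le1\Big\},$$
whose barycenter is $\bar a$. A *dictionary* is a list of real $d\times d$ matrices $W^{(0)},\dots,W^{(m)}$. Set
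$$W(a)=W^{(0)}+\sum_{k=1}^m a_k(W^{(k)}-W^{(0)}),\qquad f(z,a)=\phi(W(a)z).$$
The activation $\phi$ acts componentwise, satisfies $\phi(0)=0$, and has all difference quotients in $[\kappa,1]$ for some $\kappa>0$. The identity and LeakyReLU qualify.

The *one-step model* is a single TRACE transition,
$$z_1=f(z_0,a)+\tau\xi_0. \tag{1}$$
The *densely sampled model* takes $T$ steps over a fixed physical horizon:
$$z_{t+1}=z_t+y_t/T,\qquad y_t=f(z_t,\alpha_t)+\xi_t,\qquad 0\le t<T. \tag{2}$$
The $\xi_t$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $z_0$.

For the identity activation, (2) is exactly the TRACE model with atoms $I+W^{(k)}/T$ and noise level $1/T$. For other activations it is the residual form of that model. Signal and noise shrink together, which is the regime in which the TRACE bound reads $T^{-2/3}$.

### 3.2 Mechanism Parameterization

Let $B(z)$ be the $d\times m$ matrix with columns $(W^{(k)}-W^{(0)})z$, and let $s(z)=\min_{|v|=1}|B(z)v|$. Vector norms are Euclidean. With $v=a-a'$, the assumption on $\phi$ gives
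$$|f(z,a)-f(z,a')|\le|B(z)v|,\qquad \langle f(z,a)-f(z,a'),B(z)v\rangle\ge\kappa|B(z)v|^2. \tag{3}$$

A bilinear map $F$ is *nonsingular* if $F(x,v)=0$ forces $x=0$ or $v=0$. For $m\le d$, let $r$ be the largest integer for which a nonsingular bilinear map $\mathbb R^r\times\mathbb R^m\to\mathbb R^d$ exists. Injectivity of $F(\cdot,v)$ gives $r\le d$, and polynomial multiplication gives $r\ge d-m+1$.

**Fact 3.1** (Adams, 1962; Adams, Lax and Phillips, 1965). Write $d=2^{4i+j}n$ with $n$ odd and $0\le j\le3$. The largest dimension of a linear space of real $d\times d$ matrices whose nonzero elements are all invertible is $\rho(d)=8i+2^j$.

Thus $r=\rho(d)$ when $m=d$, and
$$r=d\iff m\le\rho(d),\qquad\qquad r=1\iff m=d\text{ is odd}. \tag{4}$$

### 3.3 Problem Statement

The estimator knows $\phi$ and the dictionary, and it observes the latent states. Lower bounds therefore also apply to any observations $x_t=g(z_t)$ and any encoder.

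Fix $V>0$. Let $\mathcal A$ be the set of sequences in $\Delta^T$ with $\sum_t|\alpha_{t+1}-\alpha_t|\le V$, and write $\|\alpha\|_T^2=T^{-1}\sum_t|\alpha_t|^2$. We consider three risks:

- In (1), with $z_0\sim\mathcal N(0,I_d)$: $\ \mathcal R_p=\inf_{\hat a}\sup_{a\in\Delta}\mathbb E|\hat a-a|^p$.
- In (2), with $z_0\sim\mathcal N(0,I_d)$: $\ \mathcal R_{\rm rand}=\inf_{\hat\alpha}\sup_{\alpha\in\mathcal A}\mathbb E\|\hat\alpha-\alpha\|_T^2$.
- In (2), with any unit start: $\ \mathcal R_{\rm unif}=\inf_{\hat\alpha}\sup_{\alpha\in\mathcal A,\,|z_0|=1}\mathbb E\|\hat\alpha-\alpha\|_T^2$.

Dictionaries are held fixed as $\tau\to0$ or $T\to\infty$. Positive constants $c,C$ may depend on $d,K,V,p,\phi$ and the dictionary. We call $\psi$ the **best rate** if every dictionary of $K$ atoms has risk at least $c\psi$ and some dictionary has risk at most $C\psi$.

## 4 Recovery Theory

We first treat a single transition and then whole trajectories. Proofs are in Appendix A.

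### 4.1 Recovery of Mixing Coefficients

**Theorem 4.1 (Pointwise Recovery).** *Let $K\le d+1$ and $p\ge1$. In model (1), the best rate for $\mathcal R_p$ is*
$$\tau^p\ \text{ if }p<r,\qquad \tau^r\log(1/\tau)\ \text{ if }p=r,\qquad \tau^r\ \text{ if }p>r.$$

At $K=d+1$, the best mean squared error is therefore $\tau$ for odd $d$, $\tau^2\log(1/\tau)$ for $d\equiv2\pmod4$, and $\tau^2$ when $4\mid d$.

### 4.2 Recovery of Mixing Trajectories

Our main result shows that pooling over time does not remove the obstruction.

**Theorem 4.2 (Parity Dichotomy).** *In model (2) with a Gaussian start, the best rate for $\mathcal R_{\rm rand}$ is*
$$\begin{cases}T^{-2/3}&\text{if }K\le d,\text{ or }K=d+1\text{ and }d\text{ is even},\\ T^{-3/5}&\text{if }K=d+1\text{ and }d\text{ is odd},\\ 1&\text{if }K\ge d+2.\end{cases}$$

A guarantee for every starting state is much more restrictive.

**Theorem 4.3 (Uniform Capacity).** *In model (2), the following hold for $\mathcal R_{\rm unif}$.*

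1. *If $K\le\rho(d)+1$, the best rate is $T^{-2/3}$.*
2. *If $\rho(d)+1<K\le d+1$, every dictionary has risk at least $cT^{-1/3}$. This is the best rate whenever $2r\ge d$, in particular when $K\le d/2+2$. In general, some dictionary has risk at most $CT^{-1/(2q)}$, where $q=\lceil d/r\rceil$.*
3. *If $K\ge d+2$, every dictionary has risk at least $c$.*

**Remark 4.4 (Exceptional Dimensions).** The uniform rate $T^{-2/3}$ is available at $K=d+1$ only for $d\in\{2,4,8\}$. There, complex, quaternion or octonion multiplication makes $B(z)/|z|$ orthogonal at every nonzero state. Crowding of the basis is thus avoidable in dimensions 4 and 8, which most experiments of Fan et al. use. At $d=128$, their largest dimension, the uniform capacity in model (2) is 17. In odd dimensions it is 2.

**Remark 4.5 (Single-Edge Mechanisms).** Suppose some $W^{(k)}-W^{(0)}$ has a single nonzero entry, as in their CartPole design. Then $s$ vanishes on a hyperplane. The proofs in Appendix A.3 give $\mathcal R_{\rm rand}\ge cT^{-3/5}$ and $\mathcal R_{\rm unif}\ge cT^{-1/3}$, already for $K=2$.

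## 5 Method

The upper bounds have two stages. Throughout this section, $m\le d$.

### 5.1 Stage 1: Choice of Atoms

Take a nonsingular $F:\mathbb R^r\times\mathbb R^m\to\mathbb R^d$. By compactness we may scale it so that $|x||v|\le|F(x,v)|\le\Lambda|x||v|$ for some $\Lambda$. Split $z$ into $q=\lceil d/r\rceil$ blocks $z^{(1)},\dots,z^{(q)}$ of length $r$, padding the last with zeros. Define
$$W(a)z=W^{(0)}z+F(z^{(1)},a).$$
The *static dictionary* has $W^{(0)}=0$. The *shift dictionary* has $W^{(0)}z=(z^{(2)},\dots,z^{(q)},0)$, as in the observer canonical form of linear control. For both, with $u_t=|z_t^{(1)}|$,
$$u_t|v|\le|B(z_t)v|\le\Lambda u_t|v|. \tag{5}$$

### 5.2 Stage 2: Trajectory Inference

**Windows of Fixed Information.** We stop at a prescribed amount of information, following Lai and Siegmund (1983). Fix a time $t$ and an accuracy $\varepsilon>0$. For $t\le i<T$, put
$$\omega_i=\min\Big\{1,\ \big(\varepsilon^{-2}-\textstyle\sum_{t\le j<i}u_j^2\big)_+\big/u_i^2\Big\},$$
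with $\omega_i=0$ if $u_i=0$. The window is *complete* if $\sum_i\omega_iu_i^2=\varepsilon^{-2}$. In that case, let $\hat a_t(\varepsilon)$ be the zero in $\mathbb R^m$ of
$$G(a)=\sum_i\omega_iB(z_i)^\top\big(f(z_i,a)-y_i\big).$$
By (3) and (5), $G$ is continuous and strongly monotone with modulus $\kappa\varepsilon^{-2}$, so this zero exists and is unique. If the window is incomplete, set $\hat a_t(\varepsilon)=\bar a$.

**Choosing the Window.** We use a rule of the type of Goldenshluger and Lepski (2011). For spatial adaptation see Lepski et al. (1997), and for martingale noise see Delattre and Gaïffas (2011). Given a *floor* $\delta_t\in(0,1]$ determined by $z_0,\dots,z_t$, let
$$\mathcal E=\{2^j\delta_t:j\ge0\}\cap(0,1],\qquad \lambda(\varepsilon)=\varepsilon(\varepsilon/\delta_t)^{1/8}.$$
Choose $\hat\varepsilon\in\mathcal E$ to minimize
$$J(\varepsilon)=2\lambda(\varepsilon)+\max_{\varepsilon'\in\mathcal E,\ \varepsilon'\ge\varepsilon}\big(|\hat a_t(\varepsilon')-\hat a_t(\varepsilon)|-2\lambda(\varepsilon')\big)_+ .$$
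The estimate $\hat\alpha_t$ is the projection of $\hat a_t(\hat\varepsilon)$ onto $\Delta$. Letting the floor depend on the state is what gives the exact rates. For Theorem 4.3(2), a direct choice of $\varepsilon$ suffices.

## 6 Conclusion

In densely sampled dynamics with a Gaussian start, the capacity $d+1$ and the exponent $2/3$ of TRACE cannot be improved. They can be attained together exactly in even dimensions. Requiring that exponent at every unit start reduces the capacity to $\rho(d)+1$.

**Limitations.** First, we do not determine the best uniform rate when $2r<d$. Second, the upper bounds take the latents and atoms as known, and we do not track how constants grow with $d$. Third, the trajectory results concern dense sampling. They do not cover rapidly mixing dynamics, where noise refreshes the state at each step. Finally, the topological obstruction uses two features of the model: mechanisms differ only in their weights, and the state can point in any direction. Mechanism-specific offsets can remove it.

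## A Proofs and Theoretical Foundations

Throughout, $T$ is large, $L=\max_k\|W^{(k)}\|$ and $\mathcal F_t=\sigma(z_0,\dots,z_t)$. Let $\bar z_t$ solve (2) with the same $z_0$ and $\alpha$ but without noise. Put
$$\nu=\max_{t\le T}\Big|\frac1T\sum_{i<t}\xi_i\Big|,\qquad\bar\nu=\frac{\log T}{\sqrt T},\qquad\mathcal G=\{\nu\le\bar\nu,\ |z_0|\le\log T\}.$$
Maximal inequalities give $\mathbb E\nu^2\le C/T$ and $\mathbb P(\mathcal G^c)\le C/T$.

### A.1 Background Lemmas

**Lemma A.1 (Nearly Singular States).** *Let $m\le d$. For every dictionary and $0<x\le1$, the set $\{|z|\le1:s(z)\le x\}$ has volume at least $cx^r$.*

*Proof.* The function $s$ is Lipschitz and positively homogeneous. If $r=d$, the set contains a ball of radius $cx$.

Otherwise, maximality of $r$ implies that every $(r+1)$-dimensional subspace contains a unit vector with $s=0$. A cap around that vector shows that $s\le x$ on a fraction at least $cx^r$ of the subspace's unit sphere. A uniform unit vector in a uniformly random such subspace is uniform on $S^{d-1}$. So the same bound holds on $S^{d-1}$, and by homogeneity on the ball. ∎

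**Lemma A.2 (One Hidden Direction).** *Let $\theta$ be uniform on the ball $\{|\theta|\le b\}\subset\mathbb R^m$, and let the data have law $Q_\theta$. Suppose $|v|\le b/2$ and $\mathrm{KL}(Q_\theta\|Q_{\theta+v})\le1$ whenever $|\theta|\le b/2$. Then every estimator satisfies $\mathbb E|\hat\theta-\theta|^p\ge c|v|^p$, where $c$ depends only on $m$ and $p$.*

*Proof.* By the inequalities of Le Cam and Pinsker, the risks at $\theta$ and $\theta+v$ sum to at least $(1-2^{-1/2})(|v|/2)^p$. Integrate over $|\theta|\le b/2$, a set of prior mass $2^{-m}$ whose translate by $v$ also lies in the ball. ∎

**Lemma A.3 (State Paths).** *Uniformly over $\alpha\in\Delta^T$:*

*(a) $|z_t-\bar z_t|\le C\nu$ and $c|z_0|\le|\bar z_t|\le C|z_0|$.*

*(b) $\mathbb E[|z_{t+j}-z_t|^2\mid\mathcal F_t]\le C(1+|z_t|^2)(j/T)^2$.*

*(c) With a Gaussian start, the density of $z_t$ is at least $c$ on the unit ball, and every marginal of $z_t$ has density at most $C$.*

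*Proof.* The map $f(\cdot,a)$ is $L$-Lipschitz and vanishes at $0$. Gronwall's inequality gives the first part of (a). Each noise-free step multiplies $|\bar z_t|$ by a factor between $1-L/T$ and $1+L/T$, which gives the second.

For (b), restart at time $t$. In $j$ steps the noise-free path moves by at most $C|z_t|j/T$. The deviation from it has second moment at most $Cj/T^2$.

For (c), condition on the noise. Each step is a bijection that changes distances by a factor between $1-L/T$ and $1+L/T$. So $\Phi:z_0\mapsto z_t$ is bi-Lipschitz with constant $e^{2L}$, and $|\Phi(0)|\le C\nu$. The conditional density of $z_t$ therefore lies between $ce^{-C|z-\Phi(0)|^2}$ and $Ce^{-c|z-\Phi(0)|^2}$. Average over the noise, using $\mathbb P(\nu\le1)\ge1/2$ for the lower bound. ∎

For two coefficient sequences and a common starting state, the chain rule and (3) give
$$\mathrm{KL}(P_\alpha\|P_{\alpha+w})\le\tfrac12\sum_t\mathbb E_\alpha|B(z_t)w_t|^2. \tag{6}$$

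### A.2 Proof of Theorem 4.1: Pointwise Recovery

Let $\psi=\int_0^1x^{p-1}\min\{1,\tau/x\}^r\,dx$. This has the order stated in the theorem.

**Step 1: Lower bound.** Draw $a$ uniformly from a fixed ball of radius $b$ in $\Delta$. Given $z_0$, apply Lemma A.2 with $v$ along a least singular direction of $B(z_0)$ and $|v|=\min\{b/2,\tau/s(z_0)\}$. By (3), the divergence is at most $1/2$. Hence
$$\mathcal R_p\ge c\,\mathbb E\min\{1,\tau/s(z_0)\}^p\ge c\psi,$$
where the last step integrates the tail bound of Lemma A.1.

**Step 2: Upper bound.** Use the static dictionary and minimize $|z_1-f(z_0,\cdot)|$ over $\Delta$. By (3) and (5), $\kappa u_0|\hat a-a|\le2\tau|\xi_0|$. Since $\Delta$ is bounded,
$$|\hat a-a|\le C(1+|\xi_0|)\min\{1,\tau/u_0\}.$$
As $\mathbb P(u_0\le x)\le C\min\{1,x\}^r$, the risk is at most $C\psi$. ∎

### A.3 Lower Bounds in Theorems 4.2 and 4.3 for $K\le d+1$

**Step 1: One block.** On a block of $\ell\ge2$ steps starting at $t$, let
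$$\alpha_{t+i}=\bar a+\theta\sin(\pi i/\ell),\qquad 0\le i<\ell.$$
Here $\theta$ is uniform on the ball of radius $b$, and is independent of $z_0$, the noise and the rest of the trajectory. Fix a constant $R$ and a number $x\ge\ell/T$, and let $\mathcal D=\{|z_t|\le R,\ s(z_t)\le x\}$.

Condition on $\mathcal F_t$ and on the trajectory outside the block. This leaves $\theta$ uniform. Take $v$ of length $b/2$ along a least singular direction of $B(z_t)$. Then
$$|B(z_{t+i})v|\le b\,\big(s(z_t)+C|z_{t+i}-z_t|\big).$$
On $\mathcal D$, (6) and Lemma A.3(b) bound the divergence between $\theta$ and $\theta+v$ by $C\ell b^2x^2$.

Projecting $\hat\alpha-\bar a$ onto the sine profile yields an estimator $\hat\theta$, and the loss on the block is at least $(\ell/2)|\hat\theta-\theta|^2$. By Lemma A.2, whenever $\ell b^2x^2$ is below a small constant,
$$\mathbb E\sum_{i=t}^{t+\ell-1}|\hat\alpha_i-\alpha_i|^2\ge c\,\ell b^2\,\mathbb P(\mathcal D). \tag{7}$$

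**Step 2: Many blocks.** Use $\lfloor T/\ell\rfloor$ independent consecutive blocks with $b=c_0\ell/T$, and set $\alpha_t=\bar a$ afterwards. The total variation is at most $2c_0$, so the prior is supported on $\mathcal A$ for small $c_0$.

First take $\ell=\lceil T^{2/3}\rceil$, and let $R$ and $x$ be constants large enough that $\mathbb P(\mathcal D)\ge1/2$ for every block. Then $\ell b^2x^2\le Cc_0^2$. For small $c_0$, summing (7) gives the lower bound $cT^{-2/3}$ for both risks.

Next let $m=d$ be odd, so that $r=1$. Take $\ell=\lceil T^{4/5}\rceil$, $R=1$ and $x=\ell/T$. Again $\ell b^2x^2\le Cc_0^2$. Lemmas A.1 and A.3(c) give $\mathbb P(\mathcal D)\ge cx$. Therefore $\mathcal R_{\rm rand}\ge cb^2x\ge cT^{-3/5}$.

**Step 3: A singular start.** If $m>\rho(d)$, then $r<d$ by (4), so some unit $z_0$ has $s(z_0)=0$. Use a single block at $t=0$, with $\ell=\lceil T^{2/3}\rceil$, $R=1$, $x=\ell/T$ and $b=c_0$. Set $\alpha_t=\bar a$ elsewhere. Then $\mathbb P(\mathcal D)=1$ and $\ell b^2x^2\le Cc_0^2$. By (7), $\mathcal R_{\rm unif}\ge c\ell/T\ge cT^{-1/3}$. ∎

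### A.4 Lower Bounds for $K\ge d+2$

Now $B(z)$ always has a kernel. That kernel depends on the state, while the prior on $\alpha$ may not depend on $z_0$. We use a prior that is almost invariant under smooth predictable shifts.

**Step 1: A kernel field.** Choose a unit $z^*$ at which $B$ has maximal rank. On a small closed ball $U$ around $z^*$ the rank is constant, so there is a smooth unit field $v(z)\in\ker B(z)$. Let $U'$ be the concentric ball of half the radius. There is a constant $t_0\in(0,1)$ such that $\bar z_t\in U$ for $t\le t_0T$, provided that $z_0\in U'$ and the preceding coefficients lie in $\Delta$. Fix $z_0\in U'$.

**Step 2: The prior.** Let $\nabla$ denote the backward difference. Set $\alpha_{-2}=\alpha_{-1}=\bar a$ and
$$\nabla^2\alpha_t=\mu T^{-3/2}\zeta_t,\qquad\zeta_t\text{ i.i.d. }\mathcal N(0,I_m).$$
Choose $0<b\le V$ so that the ball of radius $b$ around $\bar a$ lies in $\Delta$. Call $\alpha$ *tame up to $t$* if $|\nabla\alpha_i|\le b/T$ for all $i\le t$, and *tame* if this holds up to $T-1$. Tame sequences belong to $\mathcal A$. By Doob's inequality, $\alpha$ fails to be tame with probability at most $m\mu^2/b^2$. Fix $\mu>0$ so that this is at most $0.1$.

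**Step 3: The shift.** Take a smooth nonzero function $\chi$ with compact support in $(0,t_0)$, and put
$$w_t=\eta\,\chi(t/T)\,v(\bar z_t),$$
read as zero where $\chi$ vanishes. This depends only on $\zeta_0,\dots,\zeta_{t-1}$. If $\alpha$ is tame up to $t-1$, then $w_t$ is defined. In that case the first and second differences of $\bar z$ up to time $t$ are $O(T^{-1})$ and $O(T^{-2})$, because $f$ is locally Lipschitz. Hence $|\nabla^2w_t|\le C\eta T^{-2}$.

Define
$$\zeta'_t=\zeta_t+\mu^{-1}T^{3/2}\,\nabla^2w_t\,\mathbf 1\{\alpha\text{ is tame up to }t-1\},$$
and let $\alpha'$ be the sequence generated by $\zeta'$. The map $\zeta\mapsto\zeta'$ is triangular and invertible. Given its past, $\zeta'_t$ is thus a standard Gaussian shifted by at most $C\eta T^{-1/2}$. The law of $\alpha'$ therefore has divergence at most $C\eta^2$ from the prior.

For tame $\alpha$ we have $\alpha'=\alpha+w$ and $B(\bar z_t)w_t=0$. By (6) and Lemma A.3(a),
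$$\mathrm{KL}(P_\alpha\|P_{\alpha'})\le C\eta^2T\,\mathbb E\nu^2\le C\eta^2.$$
Fix $\eta>0$ so that both corresponding total variation distances are at most $0.1$. For tame $\alpha$ we then have $\|w\|_T>2\gamma$, for a constant $\gamma>0$.

**Step 4: Testing.** For any estimator, let
$$S(\alpha)=\mathbf 1\{\alpha\text{ tame}\}\,P_\alpha(\|\hat\alpha-\alpha\|_T\le\gamma).$$
Then $S(\alpha)+S(\alpha')\le1.1$. This is immediate if $\alpha$ is not tame. If it is tame, the two success events are disjoint and the data laws are within $0.1$.

Also $\mathbb ES(\alpha')\ge\mathbb ES(\alpha)-0.1$, so $\mathbb ES(\alpha)\le0.6$. With probability at least $0.3$, the sequence is therefore tame and the error exceeds $\gamma$.

Taking $z_0=z^*$ gives $\mathcal R_{\rm unif}\ge0.3\gamma^2$. The prior and the constants are the same for all $z_0\in U'$, so integration gives $\mathcal R_{\rm rand}\ge0.3\gamma^2\,\mathbb P(z_0\in U')$. ∎

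### A.5 Analysis of the Estimator

Fix $\alpha\in\mathcal A$ and a time $t$. For a complete window, let $\mathrm{osc}(\varepsilon)=\max\{|\alpha_i-\alpha_t|:\omega_i>0\}$. For an incomplete window, let $\mathrm{osc}(\varepsilon)=2$. This function is nonincreasing in $\varepsilon$.

**Lemma A.4 (One Window).** *For $\mathcal F_t$-measurable $\varepsilon>0$, there is a random variable $N(\varepsilon)\ge0$ with*
$$|\hat a_t(\varepsilon)-\alpha_t|\le C_1\mathrm{osc}(\varepsilon)+N(\varepsilon),\qquad\mathbb P(N(\varepsilon)>x\varepsilon\mid\mathcal F_t)\le Ce^{-cx^2}.$$

*Proof.* Put $C_1=\Lambda^2/\kappa\ge1$ and $N(\varepsilon)=\kappa^{-1}\varepsilon^2|\sum_i\omega_iB(z_i)^\top\xi_i|$. For a complete window, strong monotonicity gives $|\hat a_t(\varepsilon)-\alpha_t|\le\kappa^{-1}\varepsilon^2|G(\alpha_t)|$. The first claim then follows from (3) and (5). For an incomplete window it is trivial.

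Each $\omega_iB(z_i)$ is $\mathcal F_i$-measurable, and $\sum_i\|\omega_iB(z_i)\|^2\le\Lambda^2\varepsilon^{-2}$. The Gaussian exponential martingale, applied to each coordinate, gives the tail bound. ∎

Define the information and the local slope by
$$I_t(\ell)=\sum_{i=t}^{t+\ell-1}u_i^2,\qquad M_t=\max\Big\{\frac T{T-t},\ \max_{t<i<T}\frac{T|\alpha_i-\alpha_t|}{i-t}\Big\}\in[1,2T].$$
We claim that $\#\{t:M_t>x\}\le(V+1)T/x$. The first term in $M_t$ accounts for at most $T/x$ times. For the second, take the leftmost offending $t$ with a witness $i$, remove $[t,i)$, and repeat. The removed intervals are disjoint, and each has length at most $T/x$ times its variation. Consequently
$$\frac1T\sum_tM_t^{19/20}\le C,\qquad\frac1T\sum_tM_t\le C\log T. \tag{8}$$

Call $\varepsilon\in(0,1]$ *sufficient* if $\varepsilon^2I_t(\lceil\varepsilon T/M_t\rceil)\ge1$. The length here is at most $T-t$. Sufficiency is preserved when $\varepsilon$ increases, and it implies $\mathrm{osc}(\varepsilon)\le\varepsilon$. Let $\varepsilon_t>0$ be the infimum of the sufficient values, with $\varepsilon_t=1$ if there are none.

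**Lemma A.5 (Adaptation).** *The estimator of Section 5.2 satisfies*
$$\mathbb E|\hat\alpha_t-\alpha_t|^2\le C\,\mathbb E\big[\delta_t^2+\delta_t^{-1/4}\varepsilon_t^{9/4}\big].$$

*Proof.* Let $Z=\max_{\varepsilon\in\mathcal E}(N(\varepsilon)-\lambda(\varepsilon))_+$. By Lemma A.4,
$$\mathbb E[Z^2\mid\mathcal F_t]\le C\delta_t^2\sum_{j\ge0}4^j\exp(-c2^{j/4})\le C\delta_t^2.$$
Put $A(\varepsilon)=C_1\mathrm{osc}(\varepsilon)+\lambda(\varepsilon)+Z$, which bounds the error of $\hat a_t(\varepsilon)$. Monotonicity of $\mathrm{osc}$ and $\lambda$ gives $J(\varepsilon)\le2A(\varepsilon)$. The definition of $J$ gives $|\hat a_t(\varepsilon)-\hat a_t(\varepsilon')|\le J(\varepsilon)+J(\varepsilon')$ for any two grid points. Hence, on every sample path,
$$|\hat\alpha_t-\alpha_t|\le2J(\varepsilon)+A(\varepsilon)\le5A(\varepsilon)\qquad\text{for all }\varepsilon\in\mathcal E.$$

If $\varepsilon_t<1/2$, take the smallest grid point above $\varepsilon_t$. It is sufficient and at most $\max\{\delta_t,2\varepsilon_t\}$, so $A(\varepsilon)^2\le C(\delta_t^2+\delta_t^{-1/4}\varepsilon_t^{9/4}+Z^2)$. If $\varepsilon_t\ge1/2$, use the boundedness of $\Delta$. ∎

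**Lemma A.6 (Excitation).** *For the shift dictionary, on $\mathcal G$, every $1\le\ell\le T-t$ satisfies*
$$\sum_{j=1}^qh^{j-1}|z_t^{(j)}|\le C\Big(\sqrt{I_t(\ell)/\ell}+\bar\nu\Big),\qquad h=\ell/T.$$

*Proof.* Put $X_i^{(j)}=h^{j-1}\bar z^{(j)}_{t+i}$ and $X_i^{(q+1)}=0$. Then
$$X_{i+1}^{(j)}-X_i^{(j)}=\ell^{-1}D_{ij}\big(X_i^{(j+1)}+E_{ij}\big),\qquad|E_{ij}|\le\Lambda|X_i^{(1)}|, \tag{9}$$
where each $D_{ij}$ is diagonal with entries in $[\kappa,1]$. We claim that there are $\ell_0$ and $c>0$ such that every sequence satisfying (9) with $\ell\ge\ell_0$ obeys
$$\ell^{-1}\sum_{i<\ell}|X_i^{(1)}|^2\ge c|X_0|^2.$$

Suppose not. Since (9) is invariant under scaling, there are solutions with $|X_0|=1$, $\ell\to\infty$ and left side tending to zero. Their piecewise linear interpolations on $[0,1]$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a function $X$ with $|X(0)|=1$ and $X^{(1)}\equiv0$.

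Assume $X^{(j)}\equiv0$. If a coordinate of $X^{(j+1)}$ were nonzero somewhere, it would keep its sign and stay away from zero on an interval. The $E_{ij}$ tend uniformly to zero, so (9) would make the corresponding coordinate of $X^{(j)}$ strictly monotone there. Hence $X^{(j+1)}\equiv0$. By induction $X\equiv0$, a contradiction.

For $\ell\ge\ell_0$, the lemma follows from the claim and Lemma A.3(a). For $\ell<\ell_0$, use $u_t^2\le I_t(\ell)$ and $h|z_t|\le C\bar\nu$. ∎

### A.6 Upper Bounds in Theorems 4.2 and 4.3

Both floors used below are at least $T^{-1/3}$. An event of probability $O(\bar\nu^2)$ therefore contributes $O(T^{1/12}\bar\nu^2)=o(T^{-2/3})$ in Lemma A.5. We may discard such events.

**Step 1: The rate $T^{-2/3}$.** Suppose either that the start is Gaussian and $r\ge2$, or that $|z_0|=1$ and $r=d$. By (4), these are the two cases required. Use the static dictionary and
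$$\delta_t=\min\big\{1,\ (T\min\{u_0,1\}^2)^{-1/3}\big\}.$$
In both cases $\mathbb Eu_0^{-4/3}\le C$ and $\mathbb P(u_0<C\bar\nu)=O(\bar\nu^2)$. In particular, $\mathbb E\delta_t^2\le CT^{-2/3}$.

Since $|f(z,a)|\le\Lambda|z^{(1)}|$, we have $|\bar z_i^{(1)}|\ge(1-\Lambda/T)^Tu_0$. Thus $u_i\ge cu_0$ for all $i$ on $\mathcal G\cap\{u_0\ge C\bar\nu\}$. On that event,
$$\varepsilon^2I_t(\lceil\varepsilon T/M_t\rceil)\ge c\,\varepsilon^3Tu_0^2/M_t,$$
so $\varepsilon_t\le CM_t^{1/3}\delta_t$. Lemma A.5 bounds the risk at time $t$ by $CM_t^{3/4}T^{-2/3}$. Averaging with (8) gives $CT^{-2/3}$.

**Step 2: The rate $T^{-3/5}$.** Let $m=d\ge3$ be odd and let the start be Gaussian. Use the shift dictionary, whose blocks are now scalars. Write $H=T^{-1/5}$ and $M=M_t$, and take
$$\delta_t=\min\big\{H,\ (T\min\{u_t,1\}^2)^{-1/3}\big\}.$$
By Lemma A.3(c),
$$\mathbb E\delta_t^2\le C\Big(H^3+T^{-2/3}\int_H^1u^{-4/3}\,du+T^{-2/3}\Big)\le CH^3.$$

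For $0<\varepsilon<1$, put $x=(M/(T\varepsilon^3))^{1/2}$. On $\mathcal G\cap\{\varepsilon_t>\varepsilon\}$, Lemma A.6 with $\ell=\lceil\varepsilon T/M\rceil$ gives
$$|z_t^{(1)}|+(\varepsilon/M)|z_t^{(2)}|\le C(x+\bar\nu). \tag{10}$$
Both $z_t^{(1)}$ and the pair $(z_t^{(1)},z_t^{(2)})$ have bounded densities. With $\varepsilon_*=M^{3/5}H$, it follows that
$$\begin{aligned}\mathbb P(\varepsilon_t>\varepsilon,\ \mathcal G)&\le C\min\{x,\ x^2M/\varepsilon\}+CM\bar\nu^2/\varepsilon\\&=CM^{-2/5}H\min\{(\varepsilon_*/\varepsilon)^{3/2},\ (\varepsilon_*/\varepsilon)^4\}+CM\bar\nu^2/\varepsilon.\end{aligned}$$
For $\beta\in\{2,9/4\}$ we have $3/2<\beta<4$, so integration gives
$$\mathbb E[\varepsilon_t^\beta\mathbf 1_{\mathcal G}]\le C\big(M^{(3\beta-2)/5}H^{\beta+1}+M\bar\nu^2\big). \tag{11}$$

Taking $\varepsilon=\varepsilon_t/2$ in (10) shows that $Tu_t^2\le C(M\varepsilon_t^{-3}+\log^2T)$ on $\mathcal G$. Since $\delta_t^{-1/4}\le H^{-1/4}+(Tu_t^2)^{1/12}$, on $\mathcal G$ we obtain
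$$\delta_t^{-1/4}\varepsilon_t^{9/4}\le C\big(H^{-1/4}\varepsilon_t^{9/4}+M^{1/12}\varepsilon_t^2\big).$$
By (11), the two terms have expectations of order at most $M^{19/20}H^3$ and $M^{53/60}H^3$, plus $O(MT^{1/12}\bar\nu^2)$. Lemma A.5 and (8) now give
$$\mathcal R_{\rm rand}\le C\big(H^3+T^{-11/12}\log^3T\big)\le CT^{-3/5}.$$

**Step 3: Unit starts with $q\ge2$.** Use the shift dictionary. Let $h=\ell/T$ satisfy $\bar\nu=o(h^{q-1})$. On $\mathcal G$ we have $|z_t|\ge c$, so Lemma A.6 gives
$$I_t(\ell)\ge c_1\ell\,(u_t+h^{q-1})^2\qquad\text{for }t\le T-\ell.$$
Set $\varepsilon^{-2}$ equal to the right side, and let $\hat\alpha_t$ be the projection of $\hat a_t(\varepsilon)$ onto $\Delta$. At later times, output $\bar a$.

On $\mathcal G$ each window is complete and has length at most $\ell$. Also
$$\sum_{t\le T-\ell}\max_{0\le i<\ell}|\alpha_{t+i}-\alpha_t|^2\le\sqrt2\,V\ell.$$
Lemma A.4 therefore yields
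$$\mathbb E\|\hat\alpha-\alpha\|_T^2\le C\Big(h+\frac1{\ell T}\sum_t\mathbb E\,(u_t+h^{q-1})^{-2}\Big). \tag{12}$$
This is at most $C(h+T^{-1}h^{1-2q})$. The choice $h\asymp T^{-1/(2q)}$ is admissible and gives $CT^{-1/(2q)}$.

**Step 4: The rate $T^{-1/3}$ for $q=2$.** In Theorem 4.3(2), the condition $2r\ge d$ means $q=2$. It holds for $K\le d/2+2$, because $r\ge d-m+1$.

Divide time into $O(1)$ intervals of at most $c_2T$ steps, with $c_2$ small. On each interval, $\bar z$ moves by at most $Cc_2$ and has norm at least $c$. Suppose $|\bar z^{(1)}|\le c_2$ at some time in an interval. Then, throughout that interval, one coordinate of $\bar z^{(2)}$ has constant sign and exceeds $\Lambda|\bar z^{(1)}|+c_3$ in absolute value, for a constant $c_3>0$. The corresponding coordinate of $\bar z^{(1)}$ therefore moves monotonically, by at least $\kappa c_3/T$ per step. Hence
$$\#\{t:|\bar z_t^{(1)}|\le x\}\le C(xT+1)\qquad\text{for all }x>0.$$

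Take $h\asymp T^{-1/3}$. On $\mathcal G$ we have $u_t+h\ge(|\bar z_t^{(1)}|+h)/2$. Summing over dyadic ranges gives $\sum_t(u_t+h)^{-2}\le CT/h$. The event $\mathcal G^c$ contributes $O(1/T)$ to (12). Thus
$$\mathcal R_{\rm unif}\le C\big(h+T^{-1}h^{-2}\big)\le CT^{-1/3}.$$
Together with Appendices A.3 and A.4, this proves Theorems 4.2 and 4.3. ∎
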